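# Joint Identification, Transmission, and Sensing over State-Dependent Channels with Coded Feedback and Non-Vanishing Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sender uses a finite state-dependent channel of positive capacity to convey an identity and a message, and estimates the channel states under an expected distortion constraint. Gholamian et al. found the capacity-distortion region for noiseless feedback and vanishing errors. We give a single-letter formula for all error probabilities with $\lambda_1+\lambda_2<1$ and for every discrete memoryless feedback link of positive capacity, over which the receiver encodes deterministically and independently of its query. The region depends on both error probabilities, so the strong converse fails. For noiseless feedback, positive error probabilities, and rates in the interior of the unconstrained rate region, we also determine the $n^{-1/2}$ term of the least distortion at blocklength $n$, as the value of a stochastic control problem. At almost every such rate pair this term is nonpositive, and it is zero if the averaged channel has linearly independent rows. An example shows that it can be strictly negative.

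## I. Introduction

A receiver that only has to decide whether one given identity was sent can handle doubly exponentially many identities [1]. With noiseless feedback, the best rate for this task is the largest output entropy [2]. Identification can be combined with ordinary transmission, as shown by Han and Verdú [3] without feedback and by Venkatesan and Anantharam [4] with it.

Feedback also lets the sender estimate a channel state. The resulting tradeoff was studied for transmission in [5] and for identification in [6]. Gholamian, Mross, Ferrara, Jorswieck, and Deppe [7] treated identification, transmission, and sensing (ITS) together. For noiseless feedback and vanishing errors, they showed that $(R_{\rm ID},R_{\rm T})$ is achievable exactly when $R_{\rm ID}\le H(Y)$ and $R_{\rm T}\le I(X;Y)$ for some input distribution that meets the distortion constraint. They list limited feedback and finite blocklengths as open directions.

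More recently, Mross, Deppe, and Jorswieck [8] studied identification alone with noiseless feedback. They found that its capacity is the same for all $\lambda_1+\lambda_2<1$, and obtained its second-order rate for randomized encoding as $\lambda_2\to0$. Bounds for identification and sensing with uncoded noisy feedback appear in [9]. For transmission and sensing, [10] gives finite-blocklength bounds and [11] gives a converse under an excess-distortion criterion.

In transmission problems, it is known that a sender can save expected cost by giving up with small probability; see the discussion in [12]. For the Gaussian channel with feedback and an expected power constraint, Truong, Fong, and Tan [13] constructed codes with no $\sqrt n$ loss, but their converse leaves a gap of order $\sqrt{n\log n}$.

We strengthen the theorem of [7] in two ways. Theorem 1 gives the exact region for all $\lambda_1+\lambda_2<1$ when the receiver encodes its feedback, deterministically and independently of its query, over a noisy or rate-limited link of positive capacity. Theorem 2 gives the second-order term of the least distortion for noiseless feedback, positive error probabilities, and interior rate pairs.

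Several tools come from earlier work. Identities are hashed into short tags as in [2], [4]. Our identification rate has the form of the common randomness rates in [14]. Our converse uses output approximation in the manner of [15], and the use of controlled diffusions for feedback codes is due to Wagner, Shende, and Altuğ [16]. We add a converse that assigns one of three modes to each sample path. We also add a code that switches to fresh randomness once its message is decodable, and that corrects both rates in a short final block.

Section II states the model and the results, and Section III contains four lemmas. Sections IV and V prove the two theorems. Section VI concludes.

## II. System Model and Main Results

All alphabets are finite and logarithms are natural. Inequalities between vectors are componentwise, and $\mathbf 1=(1,1)$. The channel $W_S(y|x,s)$ has i.i.d. states with law $P_S$, which neither terminal observes. The averaged channel is
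$$W(y|x)=\sum_sP_S(s)W_S(y|x,s).$$
We delete unreachable outputs and assume throughout that the capacity $C(W)$ is positive.

### A. Feedback

A *coded feedback link* consists of a discrete memoryless channel $K$, with noise independent of everything else, and a number $\rho>0$. By the end of time $t$, the link has been used $\lfloor\rho t\rfloor$ times. Its capacity per forward use is
$$R_{\rm F}=\rho\,C(K).$$
The link inputs at time $t$ are deterministic functions of $Y^t$ and do not depend on the queried identity. We write $u(y)$ for the whole input sequence of the link and $v$ for its output sequence.

A deterministic strategy $f$ selects $X_t$ from the link outputs received up to time $t-1$. Writing $x=f(v)$, and using $K$ also for the product channel, we have
$$\Pr\{Y^n=y,V=v\mid f\}=W^n(y|f(v))\,K(v|u(y)).\tag{1}$$
A randomized strategy is a distribution on deterministic strategies.

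A noiseless binary $K$ gives rate-limited feedback. *Noiseless feedback*, the model of [7], is the case where $\rho=1$ and $K$ is the identity on $\mathcal Y$. There we may take $u(y)=y$, since the sender can do any processing itself.

### B. Sensing

The sender forms an estimate $\hat S^n$ from $(X^n,V)$. Fix a distortion function $d:\mathcal S\times\mathcal S\to[0,d_{\max}]$ and put
$$\tilde d(x,y,\hat s)=\mathbb E[d(S,\hat s)\mid X=x,Y=y].$$
Given the messages, the strategy, $Y^n$, and $V$, the law of $S_t$ depends only on $(X_t,Y_t)$. Hence
$$\mathbb E\,d(S_t,\hat S_t)=\mathbb E\,\tilde d(X_t,Y_t,\hat S_t).\tag{2}$$
Define
$$d^\star(x)=\sum_yW(y|x)\min_{\hat s}\tilde d(x,y,\hat s),\qquad d^\star(P)=\sum_xP(x)d^\star(x).$$
With noiseless feedback, the minimum of (2) over estimators is $\mathbb E\,d^\star(X_t)$.

### C. Identification, Transmission, and Sensing

**Definition 1.** An $(n,N,M,\lambda_1,\lambda_2,D)$ ITS code, with $N\ge2$, consists of a feedback encoder $u$, an estimator, and, for each $(\alpha,m)\in[N]\times[M]$, a randomized strategy and a set $\mathcal D_{\alpha,m}\subseteq\mathcal Y^n$. For fixed $\alpha$ these sets are disjoint, and their union is $\mathcal D_\alpha$. Let $\Pr_\alpha$ denote probability when $\alpha$ is sent and $m$ is uniform. We require
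$$\Pr\nolimits_\alpha\{Y^n\notin\mathcal D_{\alpha,m}\}\le\lambda_1,\qquad \Pr\nolimits_\alpha\{Y^n\in\mathcal D_{\alpha'}\}\le\lambda_2$$
for all $\alpha\ne\alpha'$, and $\frac1n\sum_t\mathbb E[d(S_t,\hat S_t)\mid\alpha,m]\le D$ for all $(\alpha,m)$.

**Definition 2.** The region $\mathcal C(\lambda_1,\lambda_2,D)$ consists of the pairs $r=(R_{\rm ID},R_{\rm T})\ge0$ for which there are $(n,N_n,M_n,\lambda_{1,n},\lambda_{2,n},D_n)$ codes with $\limsup\lambda_{i,n}\le\lambda_i$, $\limsup D_n\le D$, and
$$\liminf\tfrac1n(\log\log N_n,\log M_n)\ge r.$$

For $(s_1,s_2)\in\mathbb R^2$, let $\Delta(s_1,s_2)$ be the minimum of $\mathbb E\,d(S,\hat S)$ over the laws $P(x)P_S(s)W_S(y|x,s)P(\hat s|x,y)$ that satisfy
$$s_1\le\min\{H(Y),\,I(X;Y)+R_{\rm F}\},\qquad s_2\le I(X;Y),\qquad I(Y;\hat S|X)\le R_{\rm F}.\tag{3}$$
If there is no such law, set $\Delta=+\infty$.

**Theorem 1.** Assume $C(W)>0$ and $R_{\rm F}>0$. For all $\lambda_1,\lambda_2\ge0$ with $\lambda_1+\lambda_2<1$,
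$$\mathcal C(\lambda_1,\lambda_2,D)=\{r\ge0:\Delta_\lambda(r)\le D\},$$
where
$$\Delta_\lambda(r)=\lambda_1\Delta(0,0)+\lambda_2\Delta(0,R_{\rm T})+(1-\lambda_1-\lambda_2)\Delta(R_{\rm ID},R_{\rm T}).$$

The three terms correspond to three modes. In mode 0 the sender only senses. In mode 1 it also transmits, and every identity is accepted. In mode 2 it performs all three tasks. We write
$$r_0=(-1,-1),\quad r_1=(-1,R_{\rm T}),\quad r_2=r,\qquad (p_0,p_1,p_2)=(\lambda_1,\lambda_2,1-\lambda_1-\lambda_2).$$
Then $\Delta_\lambda(r)=\sum_jp_j\Delta(r_j)$. Using $-1$ in place of $0$ makes the unused constraints strictly slack.

**Remark 1.** Put $\phi(P)=(H(PW),I(P;W))$. If $R_{\rm F}\ge\max_xH(W(\cdot|x))$, and in particular with noiseless feedback, then
$$\Delta(s)=\min\{d^\star(P):\phi(P)\ge s\}.\tag{4}$$
The main theorem of [7] is therefore the case of noiseless feedback and $\lambda_1=\lambda_2=0$.

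Both error probabilities affect the region. Take noiseless feedback, binary $X$ and $S$, $Y=XS$, $P_S(1)=3/4$, and Hamming distortion. The pair $r=(\log2,0)$ forces $P(1)=2/3$ in (4), so $\Delta_\lambda(r)=(1-\lambda_1-\lambda_2)/12$.

### D. Second-Order Distortion

In this subsection the feedback is noiseless. For fixed $\lambda_1,\lambda_2$, let $D_n^\star(s)$ be the infimum of the distortions of length-$n$ codes with $(\log\log N,\log M)\ge ns$.

Since $\phi$ is concave, the function (4) is convex and nondecreasing. Let $r\ge0$ lie in the interior of the unconstrained rate region
$$\mathcal R=\{s\in\mathbb R^2:\Delta(s)<\infty\}.$$
Then every $r_j$ is interior. By standard convex analysis [17, §23], the subdifferential $\partial\Delta(r_j)$ is nonempty and compact, and
$$\Delta(r_j+z)=\Delta(r_j)+\Delta'(r_j;z)+o(|z|),\qquad \Delta'(r_j;z)=\max_{\mu\in\partial\Delta(r_j)}\langle\mu,z\rangle.\tag{5}$$

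Define
$$g_P(x,y)=\Big(\log\frac1{PW(y)},\ \log\frac{W(y|x)}{PW(y)}\Big),$$
with value $0$ if $W(y|x)PW(y)=0$. Fix a minimizer $P_j^\circ$ in (4) for each $r_j$, and put $g_j=g_{P^\circ_j}$. The channel noise at time $t$ is the vector $e_t$ with entries
$$e_t(x,y)=1\{X_t=x\}\big(1\{Y_t=y\}-W(y|x)\big).$$
Let $\Sigma(P)$ be its covariance matrix when $X_t\sim P$. This matrix is linear in $P$.

**Definition 3.** A *control* consists of a filtered probability space with a standard Brownian motion $B$ in $\mathbb R^{\mathcal X\times\mathcal Y}$, a progressively measurable process $(P_t)_{0\le t\le1}$ of input distributions, and a random variable $J$ with $\Pr\{J=j\}=p_j$, such that almost surely
$$\int_0^1\phi(P_t)\,dt\ge r_J,\qquad\int_0^1d^\star(P_t)\,dt=\Delta(r_J).\tag{6}$$
For a control, put $\xi=\int_0^1\Sigma(P_t)^{1/2}dB_t$ and $Z_j=\sum_{x,y}g_j(x,y)\xi(x,y)$.

Controls exist: draw $J$ at time zero and set $P_t=P_J^\circ$.

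**Theorem 2.** Assume noiseless feedback, $C(W)>0$, $\lambda_1,\lambda_2>0$, and $\lambda_1+\lambda_2<1$. For every $r\ge0$ in the interior of $\mathcal R$ and every $\ell\in\mathbb R^2$,
$$D_n^\star\Big(r+\frac{\ell}{\sqrt n}\Big)=\Delta_\lambda(r)+\frac{\Gamma_r(\ell)}{\sqrt n}+o\Big(\frac1{\sqrt n}\Big),\qquad \Gamma_r(\ell)=\inf_{\text{controls}}\mathbb E\,\Delta'(r_J;\ell-Z_J).$$

**Corollary 1.** Suppose in addition that $\Delta$ is differentiable at $r_1$ and $r_2$, which holds for almost every interior $r$. Then there is a $\gamma(r)\ge0$ such that
$$\Gamma_r(\ell)=\langle\nabla\Delta_\lambda(r),\ell\rangle-\gamma(r).$$
If the rows of $W$ are linearly independent, then $\gamma(r)=0$, and so $D_n^\star(r)=\Delta_\lambda(r)+o(n^{-1/2})$.

Remark 2 in Section V gives a channel with $\gamma(r)>0$.

## III. Auxiliary Lemmas

The first lemma serves both converses. Split $[n]$ into $k$ intervals with endpoints $\lfloor in/k\rfloor$. Let $H_k(y)$ be the sum, over these intervals, of the length times the empirical entropy of $y$ on the interval. Counting types gives
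$$\sum_ye^{-H_k(y)}\le\kappa:=(n+1)^{k|\mathcal Y|}.\tag{7}$$
Let $q$ denote the capacity-achieving output law of $K$, and also its products. Put
$$I_k(x,y)=H_k(y)+\log W^n(y|x),\qquad F(y,v)=\log\frac{K(v|u(y))}{q(v)}.$$

**Lemma 1.** Let $n$ exceed a constant depending only on $\rho$ and the alphabets, and let $a=\log(n^4\kappa)$. Consider an ITS code with $\lambda_1+\lambda_2+5/n\le1$. There are an identity $\alpha$ and a random variable $J_n\in\{0,1,2\}$ such that, under $\Pr_\alpha$:

1. $\Pr\{J_n=0\}=\lambda_1+5/n$ and $\Pr\{J_n=1\}=\lambda_2$;
2. $I_k\ge\log M-a$ whenever $J_n\ge1$;
3. $\min\{H_k,I_k+F\}\ge\log\log N-a$ whenever $J_n=2$.

*Proof.* Let $E_1$ be the event $I_k\ge\log M-a$. Outside $E_1$ we have $W^n(y|x)<Me^{-a}e^{-H_k(y)}$. By (1), (7), and the disjointness of the decoding sets, every $\alpha$ satisfies
$$\Pr\nolimits_\alpha\{Y^n\in\mathcal D_{\alpha,m},\,E_1^c\}\le\kappa e^{-a}\le1/n.\tag{8}$$

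Put $\theta=\log\log N-a$, so that $\kappa e^\theta=n^{-4}\log N$. Define
$$\beta_\alpha(y)=\Pr\nolimits_\alpha\{Y^n=y,\ \min\{H_k,I_k+F\}<\theta\}.$$
We claim that some $\alpha$ satisfies
$$\beta_\alpha(\mathcal D_\alpha)\le\lambda_2+4/n.\tag{9}$$

The set $\mathcal L=\{y:H_k(y)<\theta\}$ has at most $\kappa e^\theta$ elements. Let $\pi_\alpha$ be the law of $(f(v),v)$, where $f$ is drawn as under $\Pr_\alpha$ and $v\sim q$ independently. By (1),
$$\Pr\nolimits_\alpha(x,y,v)=\pi_\alpha(x,v)\,W^n(y|x)\,e^{F(y,v)}.\tag{10}$$
For $y\notin\mathcal L$ we therefore have $\beta_\alpha(y)=\mathbb E_{\pi_\alpha}\psi_{x,v}(y)$, where
$$\psi_{x,v}(y)=W^n(y|x)e^{F(y,v)}1\{I_k+F<\theta\}\le e^{\theta-H_k(y)}.$$
These functions do not depend on $\alpha$. If $\kappa e^\theta\le n^{-2}$, then $\mathcal L$ is empty and $\beta_\alpha$ has mass at most $n^{-2}$, so (9) holds.

Otherwise, average $\psi_{x,v}$ over $\nu=\lceil n^2\kappa e^\theta\rceil$ independent samples from $\pi_\alpha$. By the variance bound and Cauchy–Schwarz, the expected $\ell_1$ error outside $\mathcal L$ is at most
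$$\sum_y\sqrt{e^{\theta-H_k(y)}\beta_\alpha(y)/\nu}\le\sqrt{\kappa e^\theta/\nu}\le1/n.$$
On $\mathcal L$, round $\beta_\alpha$ down to multiples of $1/(n|\mathcal Y|^n)$. Thus each $\beta_\alpha$ lies within $2/n$ of a member of one fixed list. The logarithm of the size of this list is
$$O(n)(\nu+|\mathcal L|)=O(n^{-1}\log N)<\log N.$$
Hence two identities $\alpha\ne\alpha'$ share a member. Then $\beta_\alpha(\mathcal D_\alpha)\le\beta_{\alpha'}(\mathcal D_\alpha)+4/n\le\lambda_2+4/n$, which is (9).

Let $E_2=E_1\cap\{\min\{H_k,I_k+F\}\ge\theta\}$. By (8) and (9),
$$\Pr\nolimits_\alpha(E_1)\ge1-\lambda_1-1/n,\qquad\Pr\nolimits_\alpha(E_2)\ge1-\lambda_1-\lambda_2-5/n.$$
Using an independent uniform variable, choose nested events $\{J_n=2\}\subseteq E_2$ and $\{J_n\ge1\}\subseteq E_1$ with the required probabilities. ∎

The next lemma adds identification to a transmission scheme. From now on, $n_0=n-\lceil n^{1/4}\rceil$.

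**Lemma 2.** Consider a scheme of length $n_0$ for a uniform message $m\in[M]$. At its end, the sender holds a mode $J$, an index $b\in[n^4]$, and a key $\Omega$ from a finite set. From $Y^{n_0}$ and $b$, the receiver computes guesses of $m$ and $\Omega$. Suppose that both guesses are correct on an event $\mathcal G$, and that
$$\Pr\{J\ge1,\mathcal G^c\}\le\epsilon,\qquad p(\omega):=\Pr\{J=2,\mathcal G,\Omega=\omega\}\le p\quad\text{for all }\omega.$$
Then, for large $n$, the scheme extends to an ITS code of length $n$ with $\log\log N\ge-\log(n^2p)-1$. Its two error probabilities are at most $\Pr\{J=0\}+\epsilon+1/n$ and $\Pr\{J=1\}+\epsilon+3/n$.

*Proof.* Let $N=\lfloor\exp(1/(n^2p))\rfloor$, and choose values $\chi(\alpha,\omega)\in[n]$ independently and uniformly. Since $\sum_\omega p(\omega)^2\le p$, Hoeffding's inequality shows that, for a given pair $\alpha\ne\alpha'$, the bound
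$$\sum_\omega p(\omega)1\{\chi(\alpha,\omega)=\chi(\alpha',\omega)\}\le2/n$$
fails with probability at most $\exp(-2/(n^2p))\le N^{-2}$. So some $\chi$ satisfies it for all pairs. If $N<3$, use $N=3$ and $\chi(\alpha,\omega)=\alpha$ instead. The bound on $\log\log N$ holds in both cases.

The tag is "no" in mode 0, "yes" in mode 1, and $\chi(\alpha,\Omega)$ in mode 2. Since $C(W)>0$, the last $\lceil n^{1/4}\rceil$ channel uses can carry $b$ and the tag with maximal error at most $1/n$. A receiver with query $\alpha'$ accepts if the tag is "yes" or equals $\chi(\alpha',\hat\Omega)$, where $\hat\Omega$ is its guess of the key. It then outputs its guess of $m$. The error bounds follow from the union bound. ∎

The remaining two lemmas concern noiseless feedback. A *plan* splits $[n_0]$ into $k$ fixed intervals. Before each interval, the sender selects an $n$-type, using the past and private randomness. The inputs in that interval are i.i.d. with this law. After time $n_0$, the sender selects a mode $J$.

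Let $\Theta_t$ be the type in force at time $t$, and put
$$\Lambda=\sum_{t\le n_0}g_{\Theta_t}(X_t,Y_t).$$
The plan *supports* $z\in\mathbb R^2$ if $\Lambda_2\ge z_2$ whenever $J\ge1$, and $\Lambda_1\ge z_1$ whenever $J=2$.

**Lemma 3.** Fix $k$ and let $z=O(n)$. If a plan supports $z$, there is an ITS code of length $n$ with
$$(\log\log N,\log M)\ge z-O(\log n)\mathbf 1.$$
Its errors are at most $\Pr\{J=0\}+O(1/n)$ and $\Pr\{J=1\}+O(1/n)$. Its distortion is at most $\frac1n\sum_t\mathbb E\,d^\star(\Theta_t)+O(n^{-3/4})$. The implied constants do not depend on the plan.

*Proof.* There are at most $L=(n+1)^{k|\mathcal X|}$ schedules $\sigma$ of types. Put $M=\lceil e^{z_2}/(nL)\rceil$. For each message, interval, and type, draw an independent word whose letters are i.i.d. with that type as their law. Let $c_{m,\sigma}$ be the concatenation of the words selected by $m$ and $\sigma$. Let $\tau(m,\sigma,y)$ be the first time $t\le n_0$ at which
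$$\prod_{i\le t}\frac{W(y_i|c_{m,\sigma,i})}{\Theta_iW(y_i)}\ge e^{z_2},$$
where $0/0=0$, and put $\tau=\infty$ if there is no such time. If $M=1$, set $\tau=0$ instead.

The sender runs the plan. It reads its inputs from the words of $m$ up to and including time $\tau$, and draws fresh inputs afterwards. This rule is causal. The decoder outputs the unique message, if there is one, for which $\tau<\infty$ under some schedule.

*Decoding.* Averaged over the codebook, the trajectory has exactly the law of the plan, for each $m$. It is also independent of the words of the other messages. If $J\ge1$, the true message has $\tau<\infty$, since otherwise $\Lambda_2<z_2$. For another message and fixed $(\sigma,y)$, the displayed product is a nonnegative supermartingale starting at 1. It reaches $e^{z_2}$ with probability at most $e^{-z_2}$. So the probability that $J\ge1$ and decoding fails is at most $(M-1)Le^{-z_2}\le1/n$.

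*Fixing the codebooks.* As in Ahlswede's elimination technique [18], draw $n^4$ independent codebooks, and let the sender use a uniformly chosen one, with index $b$. For each $m$, consider the probabilities of $J=0$, of $J=1$, and of the failure above, together with $\frac1n\sum_{t\le n_0}\mathbb E\,d^\star(X_t)$. Apply Hoeffding's inequality and a union bound over the $e^{O(n)}$ messages. This gives codebooks for which all these quantities are within $1/n$ of their ensemble means.

*The key.* Let $\Omega=(b,Y^{n_0})$, and let $\mathcal G$ be the event of correct decoding. On $\mathcal G$, the value $(b,y)$ determines $m$. Bounding the probabilities of the type selections by 1, a schedule $\sigma$ contributes to $p(b,y)$ at most
$$\frac1M\prod_{t\le\tau}W(y_t|c_{m,\sigma,t})\prod_{t>\tau}\Theta_tW(y_t).\tag{11}$$
It contributes only if $\tau<\infty$ and $\prod_t\Theta_tW(y_t)\le e^{-z_1}$.

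Let $w$ be the least positive entry of $W$. If $M>1$, then $z_2>0$, the threshold has not been reached at time $\tau-1$, and $\Theta_\tau W(y_\tau)\ge w/n$. Hence (11) is at most
$$\frac{e^{z_2}}M\cdot\frac nw\,e^{-z_1}\le\frac{n^2L}{w}e^{-z_1}.$$
The final bound also holds when $M=1$. Thus $p(b,y)\le n^2L^2e^{-z_1}/w$. Now apply Lemma 2 and use the optimal symbolwise estimator. ∎

For the last lemma, let $r$ be as in Theorem 2, and put $\bar g_j(x)=\sum_yW(y|x)g_j(x,y)$.

**Lemma 4.** Let $\mu\in\partial\Delta(r_j)$. Every input distribution $P$ satisfies
$$\langle\mu,\phi(P)-r_j\rangle\le d^\star(P)-\Delta(r_j).\tag{12}$$
Let $\Pi_j(\mu)$ be the set where equality holds. Then:

1. $\mu\ge0$, and $\mu$ vanishes in the coordinates where $r_j$ equals $-1$. The set $\Pi_j(\mu)$ is compact and convex and contains $P_j^\circ$.
2. If $\mu\ne0$, all members of $\Pi_j(\mu)$ have the same output law, and this law is strictly positive.
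3. For all $x$, $\langle\mu,\bar g_j(x)-r_j\rangle\le d^\star(x)-\Delta(r_j)$. Equality holds on the support of every member of $\Pi_j(\mu)$.

*Proof.* Inequality (12) follows from $d^\star(P)\ge\Delta(\phi(P))$ and the subgradient inequality. Monotonicity of $\Delta$ gives $\mu\ge0$. At $P_j^\circ$, the right side of (12) is zero and both summands on the left are nonnegative, so both vanish. Hence $\Pi_j(\mu)$ is the set of maximizers of the concave function $\langle\mu,\phi(P)\rangle-d^\star(P)$, and part 1 follows.

If $\mu\ne0$, this function is a positive multiple of $H(PW)$ plus a linear function. Strict concavity of entropy makes the optimal output law unique. If that law had a zero, the derivative toward the uniform input would be $+\infty$. This proves part 2.

For $\mu\ne0$, the derivative at $P_j^\circ$ toward the point mass at $x$ is nonpositive, which is the inequality in part 3. For $\mu=0$, that inequality is (12) at a point mass. In both cases its average under any $P\in\Pi_j(\mu)$ is an equality, which forces equality on the support of $P$. ∎

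## IV. Proof of Theorem 1

### A. Code Construction

Suppose $\Delta_\lambda(r)\le D$, and fix $\eta>0$. For each mode $j$, start from a law attaining $\Delta(r_j)$. Mix its estimator with a small amount of a constant estimator. Then mix its input with a much smaller amount of a capacity-achieving input. By convexity and continuity, we obtain a law with
$$I(X;Y)>0,\qquad R_{\rm S}:=I(Y;\hat S|X)<R_{\rm F},$$
whose distortion and two rate bounds in (3) differ from the original ones by at most $\eta$.

Choose $\delta>0$ smaller than $\eta$, $I(X;Y)$, and $R_{\rm F}-R_{\rm S}$ for all three laws. Choose an integer $k\ge\max\{\log|\mathcal Y|,d_{\max}\}/\eta$.

The sender draws $J$ with probabilities $p_j$ and announces it reliably in $\lceil\sqrt n\rceil$ channel uses. The rest of the first $n_0$ uses is split into $k+1$ blocks of length $n_b\sim n/(k+1)$, with any remainder left idle. All quantities below refer to the law of mode $J$.

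*a) Transmission.* In each of the first $k$ blocks, the sender uses a constant-composition code of rate $I(X;Y)-\delta-o(1)$, whose size is a power of two. Its type tends to $P_X$ and its maximal error vanishes [19, Ch. 6]. Let $M$ be the largest power of two not exceeding $\exp(n(R_{\rm T}-4\eta)^+)$. In modes 1 and 2, the $k$ codewords have room for $m$ when $n$ is large. Their remaining bits, and all bits in mode 0, are private random bits.

*b) Feedback.* After each of these blocks, the receiver decodes the codeword $x$. Call $y$ typical if $W^{n_b}(y|x)>0$ and the joint type of $(x,y)$ is within $n^{-1/4}$ of the product of the type of $x$ and $W$.

Apply type covering [19, Ch. 9] separately to the positions of each input letter. This gives a list of at most $e^{n_b(R_{\rm S}+o(1))}$ sequences $\hat s$ with the following property: each typical $y$ can be assigned a member such that the joint type of $(x,y,\hat s)$ is within $o(1)$ of $P_{XY\hat S}$. At most $e^{n_b(H(Y|X,\hat S)+o(1))}$ sequences are assigned to one member. Split them as evenly as possible into $\lfloor e^{n_b(R_{\rm F}-R_{\rm S}-\delta)}\rfloor$ parts.

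The receiver's *report* names $\hat s$ and the part containing $y$, or declares $y$ atypical. Its rate is at most $R_{\rm F}-\delta+o(1)$. It is sent over the link during the next block, with vanishing maximal error. The forward input in block $k+1$ is a fixed letter.

*c) Sensing and identification.* The sender uses the reported $\hat s$ as its estimate. The key $\Omega$ consists of its $k$ codewords and the $k$ reports it has decoded. We complete the code by Lemma 2, with a constant index $b$.

### B. Achievability

Let $\mathcal G$ be the event that $J\ge1$, that the mode, the codewords, and the reports are decoded correctly, and that all $k$ blocks are typical. In every mode, a decoding error or an atypical block has probability $o(1)$, uniformly in $m$.

A typical $y$ has probability $e^{-n_b(H(Y|X)+o(1))}$ given $x$. Each part has at most $\lceil e^{n_b(H(Y|X)-R_{\rm F}+\delta+o(1))}\rceil$ elements. So each typical report has conditional probability at most
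$$\exp\big(-n_b[\min\{H(Y|X),R_{\rm F}\}-\delta-o(1)]\big).$$
The codewords are uniform, and the blocks are independent given the codewords. Hence
$$p(\omega)\le\exp\big(-kn_b[\min\{H(Y),I(X;Y)+R_{\rm F}\}-2\delta-o(1)]\big)\le e^{-n(R_{\rm ID}-4\eta-o(1))}.$$

Lemma 2 gives an identification rate of at least $R_{\rm ID}-4\eta-o(1)$, with errors at most $\lambda_1+o(1)$ and $\lambda_2+o(1)$. By (2) and the covering property, every $(\alpha,m)$ has distortion at most
$$\sum_jp_j(\Delta(r_j)+\eta)+\frac{d_{\max}}{k+1}+o(1)\le D+2\eta+o(1).$$
A diagonal argument as $\eta\downarrow0$ completes the direct part.

### C. Converse Proof

Take codes as in Definition 2. By enlarging their error bounds, we may assume $\lambda_{i,n}\to\lambda_i$. Apply Lemma 1 with $k=1$, so that $a=O(\log n)$, and work under the resulting $\Pr_\alpha$. Let $T_n$ be the joint type of $(X^n,Y^n,\hat S^n)$, and fix $\delta>0$.

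The $e_t$ are bounded martingale differences, so $T_n(x,y)-T_n(x)W(y|x)\to0$ in probability. The variable $F$ is a sum of $\lfloor\rho n\rfloor$ bounded terms. Their conditional means are at most $\max_uD(K(\cdot|u)\|q)=C(K)$. By Azuma's inequality,
$$\Pr\{F>n(R_{\rm F}+\delta)\}\to0.\tag{13}$$

The pair $(x,v)$ determines the estimate $\hat s$. For a given joint type $T$, at most $e^{nH_T(Y|X,\hat S)}$ sequences $y$ complete $(x,\hat s)$ to that type. Each of them has $W^n(y|x)\le e^{-nH_T(Y|X)}$. By (10),
$$\Pr\{T_n=T,\ F\le n(R_{\rm F}+\delta)\}\le\exp\big(n[R_{\rm F}+\delta-I_T(Y;\hat S|X)]\big).$$
There are polynomially many types, so $I_{T_n}(Y;\hat S|X)\le R_{\rm F}+2\delta$ with probability tending to one.

Along a subsequence, $(T_n,J_n)$ converges in law to a pair $(T,J)$ with $\Pr\{J=j\}=p_j$. Since $\delta$ was arbitrary, almost surely $T(x,y)=T(x)W(y|x)$ and $I_T(Y;\hat S|X)\le R_{\rm F}$.

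The quantities $H_1/n$ and $I_1/n$ are continuous functions of $T_n$, with limits $H_T(Y)$ and $I_T(X;Y)$. Lemma 1 and (13) therefore show that $T$ almost surely satisfies (3) at the point $r_J$. By (2),
$$D\ge\mathbb E\sum_{x,y,\hat s}T(x,y,\hat s)\,\tilde d(x,y,\hat s)\ge\mathbb E\,\Delta(r_J)=\Delta_\lambda(r).$$
This proves Theorem 1. ∎

## V. Proof of Theorem 2 and Corollary 1

### A. Code Construction

Fix a control and an integer $k$. For $1\le i\le k$, put
$$\bar P_i=k\int_{(i-1)/k}^{i/k}P_t\,dt,\qquad G_i=\sqrt k\,(B_{i/k}-B_{(i-1)/k}).$$
Let $G_{k+1}$ be a further independent standard Gaussian vector. By (6) and concavity,
$$\frac1k\sum_i\phi(\bar P_i)\ge r_J,\qquad\frac1k\sum_id^\star(\bar P_i)=\Delta(r_J).\tag{14}$$
Together with (12), this gives $\bar P_i\in\Pi_J(\mu)$ for all $i$ and all $\mu\in\partial\Delta(r_J)$.

As $k\to\infty$, the process $P_t$, averaged over intervals and delayed by one interval, converges to $P_t$ in $L^2$. Since $\Sigma^{1/2}$ is continuous, the Itô isometry gives
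$$k^{-1/2}\sum_{i=1}^k\Sigma(\bar P_i)^{1/2}G_{i+1}\longrightarrow\xi\quad\text{in }L^2.\tag{15}$$

For a distribution $P$, let $[P]$ be an $n$-type supported within the support of $P$, with $\|[P]-P\|_\infty\le1/n$. Then $\phi([P])=\phi(P)+O(n^{-1}\log n)$.

Our plan has $k$ main intervals of length $n_b=\lfloor(n-n^{3/4})/k\rfloor$, with total length $n_1=kn_b$. These are followed by a correction interval of length $n_2=n_0-n_1\sim n^{3/4}$.

*a) Main intervals.* On an interval with input law $\Theta$, put $\zeta=n_b^{-1/2}\sum_te_t$. There is a randomized map from $\zeta$ to an exactly standard Gaussian vector $G$ with
$$\mathbb E|\zeta-\Sigma(\Theta)^{1/2}G|^2=o(1),\tag{16}$$
uniformly in $\Theta$. Indeed, along any convergent sequence of input laws, the Lindeberg central limit theorem and convergence of second moments give convergence in quadratic Wasserstein distance. Compactness gives uniformity.

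The sender simulates the sequence
$$G_1,\ \bar P_1,\ G_2,\ \dots,\ \bar P_k,\ G_{k+1},\ (J,\xi).$$
It draws $G_1$ privately. In interval $i$ it uses the type $[\bar P_i]$, and it obtains $G_{i+1}$ from the noise of that interval by (16). It draws every other term from its conditional law given the preceding terms. In the control, $G_{i+1}$ is independent of the preceding terms, so the simulated sequence has exactly the right law.

Put $\hat\xi=n^{-1/2}\sum_{t\le n_1}e_t$. By (15) and (16),
$$\lim_{k\to\infty}\limsup_{n\to\infty}\mathbb E|\hat\xi-\xi|^2=0.\tag{17}$$

*b) Correction interval.* The sender computes
$$\tilde Z=n^{-1/2}\sum_{t\le n_1}\big(g_{\Theta_t}(X_t,Y_t)-\phi(\Theta_t)\big).$$
The summands are martingale differences of size $O(\log n)$ with uniformly bounded variances. Hence $\mathbb E|\tilde Z|^2=O(1)$. By Azuma's inequality, $|\tilde Z|\le\log^2n$ except with probability $O(1/n)$. On that event, put
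$$s^\ast=r_J+\frac{\sqrt n}{n_2}\big(\ell+2n^{-1/10}\mathbf 1-\tilde Z\big).$$
Otherwise, put $s^\ast=r_J$. For large $n$, we have $s^\ast\in\mathcal R$. The last interval uses $[P^\ast]$, where $P^\ast$ attains $\Delta(s^\ast)$.

Let $z=nr+\sqrt n\,\ell+n^{2/5}\mathbf 1$. The final mode is $J$ if $\Lambda\ge z$ in the coordinates that mode $J$ requires, and is 0 otherwise. The plan thus supports $z$.

### B. Achievability

*a) Errors and rates.* When $|\tilde Z|\le\log^2n$, (14) gives
$$\Lambda\ge n_0r_J+\sqrt n\,\ell+\big(2n^{2/5}-O(\log n)\big)\mathbf 1+\sum_{n_1<t\le n_0}\big(g_{\Theta_t}(X_t,Y_t)-\phi(\Theta_t)\big).$$
By Hoeffding's inequality, the last sum has norm at most $n^{2/5}/2$ except with probability $O(1/n)$. Since $n-n_0=O(n^{1/4})$, the final mode differs from $J$ with probability $O(1/n)$. Lemma 3 gives sizes of at least $nr+\sqrt n\,\ell$ and errors of at most $\lambda_i+O(1/n)$.

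To remove the excess error, with probability $c/n$ run the same construction for $P_t\equiv P_2^\circ$ and $J\equiv2$. The errors become at most $(1-c/n)\lambda_i+O(1/n)$, with an implied constant independent of $c$. Since $\lambda_i>0$, a large fixed $c$ suffices. The distortion bound changes by $O(1/n)$.

*b) Sensing distortion.* By (14), the main intervals contribute $n_1\Delta(r_J)+O(1)$ to $\sum_td^\star(\Theta_t)$. The correction interval contributes $n_2\Delta(s^\ast)+O(1)$. By (5) and the bounds on $\tilde Z$, the distortion is at most
$$\Delta_\lambda(r)+n^{-1/2}\big(\mathbb E\,\Delta'(r_J;\ell-\tilde Z)+o(1)\big).\tag{18}$$

Put $\hat Z_j=\sum_{x,y}g_j(x,y)\hat\xi(x,y)$ and
$$\Psi=n^{-1/2}\sum_{t\le n_1}\big(d^\star(X_t)-d^\star(\Theta_t)\big).$$
Then $\mathbb E\Psi=0$. We claim that, uniformly over $\mu\in\partial\Delta(r_J)$,
$$\langle\mu,\tilde Z\rangle=\langle\mu,\hat Z_J\rangle+\Psi+O(n^{-1/2}).\tag{19}$$

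If $\mu\ne0$, part 2 of Lemma 4 gives $g_{\Theta_t}=g_J+O(1/n)$ for $t\le n_1$. The $t$th summand in the definition of $\tilde Z$ is therefore
$$\big[g_J(X_t,Y_t)-\bar g_J(X_t)\big]+\Big[\bar g_J(X_t)-\sum_x\Theta_t(x)\bar g_J(x)\Big]+O(1/n).$$
The first brackets sum to $\sqrt n\,\hat Z_J$. By the equality in part 3, the inner product of $\mu$ with the second bracket is $d^\star(X_t)-d^\star(\Theta_t)$. If $\mu=0$, the same equality gives $\Psi=0$. This proves (19).

It follows that
$$\mathbb E\,\Delta'(r_J;\ell-\tilde Z)=\mathbb E\,\Delta'(r_J;\ell-\hat Z_J)+o(1).$$
The functions $\Delta'(r_j;\cdot)$ are Lipschitz. Use (17) in (18), let $k\to\infty$, and take the infimum over controls. This proves the upper bound in Theorem 2.

### C. Converse Proof

Write $D_n=D_n^\star(r+\ell/\sqrt n)$, and choose codes with distortion at most $D_n+1/n$. Pass to a subsequence that attains the limit inferior of $\sqrt n(D_n-\Delta_\lambda(r))$. Apply Lemma 1 with $k=k_n$, the largest power of two not exceeding $n^{1/4}$. Then $a=o(\sqrt n)$.

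Let $\delta_x$ be the point mass at $x$. Define, with linear interpolation between multiples of $1/n$,
$$A_n(t)=\frac1n\sum_{i\le nt}\delta_{X_i},\qquad\xi_n(t)=\frac1{\sqrt n}\sum_{i\le nt}e_i.$$
Put $Z_{j,n}=\sum_{x,y}g_j(x,y)\,\xi_n(1)(x,y)$.

*a) A pathwise bound.* Suppose $J_n=j$, and let $\mu\in\partial\Delta(r_j)$ be nonzero. Empirical entropy is at most the cross-entropy with the positive law $P_j^\circ W$. Therefore
$$(H_{k_n},I_{k_n})\le\sum_tg_j(X_t,Y_t)=\sum_t\bar g_j(X_t)+\sqrt n\,Z_{j,n}.$$
Take the inner product with $\mu$. Lemma 1 and parts 1 and 3 of Lemma 4 give
$$\langle\mu,\ell-Z_{j,n}\rangle-o(1)\le\sqrt n\,\big(d^\star(A_n(1))-\Delta(r_j)\big).$$
The $o(1)$ term is deterministic and uniform in $\mu$. By (12), the inequality also holds for a zero subgradient. Maximize over $\mu$ and take expectations. Since $\mathbb E\,d^\star(A_n(1))\le D_n+1/n$ and $\Pr\{J_n=j\}=p_j+O(1/n)$, we obtain
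$$\sqrt n\,(D_n-\Delta_\lambda(r))\ge\mathbb E\,\Delta'(r_{J_n};\ell-Z_{J_n,n})-o(1).\tag{20}$$

*b) The limit process.* The $A_n$ are uniformly Lipschitz. Bounded martingale increments give $\mathbb E|\xi_n(t)-\xi_n(t')|^4=O(|t-t'|^2)$. Thus, along a further subsequence, $(A_n,\xi_n,J_n)$ converges in law to a triple $(A,\xi(\cdot),J)$ with continuous paths.

Write $A(t)=\int_0^tP_{t'}\,dt'$ with $P$ progressively measurable. The fourth-moment bound lets the martingale identities pass to the limit. So $\xi(t)$ and $\xi(t)\xi(t)^{\mathsf T}-\int_0^t\Sigma(P_{t'})\,dt'$ are martingales in the filtration of $(A,\xi)$.

Adjoin an independent Brownian motion $B'$. Let $\Sigma^{-1/2}$ be the pseudoinverse of $\Sigma^{1/2}$, and let $O_t$ be the projection onto the kernel of $\Sigma(P_t)$. By Lévy's characterization,
$$dB_t=\Sigma(P_t)^{-1/2}d\xi(t)+O_t\,dB'_t$$
defines a Brownian motion. Moreover, $\xi(1)=\int_0^1\Sigma(P_t)^{1/2}dB_t$.

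*c) The limit is a control.* Fix a power of two $k$. For large $n$, the partition into $k_n$ intervals refines the partition into $k$ intervals. Concavity of entropy gives $(H_k,I_k)\ge(H_{k_n},I_{k_n})$. Also, $(H_k,I_k)/n$ converges jointly with the processes above to $\frac1k\sum_i\phi(\bar P_i)$. By Lemma 1, this limit is at least $r_J$. Letting $k\to\infty$ and using Lebesgue differentiation gives the first condition in (6).

Concavity now gives $\phi(A(1))\ge r_J$, and hence $d^\star(A(1))\ge\Delta(r_J)$. On the other hand, the direct part gives
$$\mathbb E\,d^\star(A(1))\le\limsup D_n\le\mathbb E\,\Delta(r_J).$$
So the second condition in (6) holds almost surely.

The variables $Z_{j,n}$ are bounded in $L^2$. The right side of (20) therefore converges to $\mathbb E\,\Delta'(r_J;\ell-Z_J)\ge\Gamma_r(\ell)$. This proves Theorem 2. ∎

### D. Proof of Corollary 1

A convex function is differentiable almost everywhere in the interior of its domain, and near $r_1$ the function $\Delta$ depends only on $R_{\rm T}$. So the hypothesis holds for almost every interior $r$.

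Put $\mu_j=\nabla\Delta(r_j)$ and $\Pi_j=\Pi_j(\mu_j)$. Since $\Delta$ is constant near $r_0$, we have $\mu_0=0$. Theorem 2 gives the stated formula with
$$\gamma(r)=\sup_{\text{controls}}\mathbb E\langle\mu_J,Z_J\rangle.$$
The control $P_t=P_J^\circ$, with $J$ drawn at time zero, shows that $\gamma(r)\ge0$.

Now let the rows of $W$ be linearly independent. By Lemma 4, $\Pi_j=\{P_j^\circ\}$ whenever $\mu_j\ne0$. We claim that $\mu_j=\mu_{j'}$ whenever $\Pi_j$ and $\Pi_{j'}$ intersect. We may assume $j\ne j'$ and $\mu_j\ne0$.

If $\mu_{j'}=0$, then $\Delta(r_j)=d^\star(P_j^\circ)=\Delta(r_{j'})=\min\Delta$, which contradicts $\mu_j\ne0$. Hence $\{j,j'\}=\{1,2\}$ and $P_1^\circ=P_2^\circ$. Then $\Delta(r_1)=\Delta(r_2)$ and $\langle\mu_1,r_2-r_1\rangle=0$. So $\mu_1$ is a subgradient at $r_2$, and the claim follows.

Put $w_j(x,y)=\langle\mu_j,g_j(x,y)\rangle$. By the claim and part 2 of Lemma 4, $w_j=w_{j'}$ whenever $\Pi_j$ and $\Pi_{j'}$ intersect. In any control, (6) and (12) force $P_t\in\Pi_J$ for almost every $t$. For each $t>0$, the average of $P$ over $[0,t]$ thus lies in $\Pi_J$ and determines $w_J$. The martingale property gives
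$$\mathbb E\langle\mu_J,Z_J\rangle=\mathbb E\Big\langle w_J,\int_0^t\Sigma(P_{t'})^{1/2}dB_{t'}\Big\rangle=O(\sqrt t).$$
Letting $t\downarrow0$ gives $\gamma(r)=0$. ∎

**Remark 2.** Linear independence cannot be dropped. Let $S$ be Bernoulli$(\delta)$ with $0<\delta<1/2$, let $h$ be its entropy, and use Hamming distortion. An input consists of a bit $x$ and one of two settings. The probing setting gives $Y=x\oplus S$ and has $d^\star=0$. The clean setting gives $Y=x$ and has $d^\star=\delta$.

Let $R_{\rm ID}<\log2$ and $R_{\rm T}=\log2-\theta h$ with $0<\theta<1$. Then
$$\Delta(r_1)=\Delta(r_2)=(1-\theta)\delta,\qquad\mu_1=\mu_2=(0,\delta/h).$$
Send uniform bits and probe until time $\theta$. The information fluctuation accumulated by then is Gaussian with variance $\theta\sigma^2$, where $\sigma^2=\delta(1-\delta)\log^2\frac{1-\delta}\delta$. Set $J=0$ if it lies below its $\lambda_1$-quantile, and otherwise choose mode 1 or 2 at random in the required proportions. Continue probing in mode 0, and use the clean setting otherwise.

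This is a control, and it gives
$$\gamma(r)\ge\frac{\delta\sigma}{h}\sqrt{\frac{\theta}{2\pi}}\;e^{-\Phi^{-1}(\lambda_1)^2/2}>0,$$
where $\Phi$ is the standard normal distribution function. For this channel, $D_n^\star(r)$ approaches its limit from below at order $n^{-1/2}$.

## VI. Conclusion and Future Work

For a coded feedback link of positive capacity and $\lambda_1+\lambda_2<1$, the least ITS distortion is a weighted sum of three single-letter values, one for each mode. For noiseless feedback, positive error probabilities, and interior rates, its $n^{-1/2}$ term is the value of a control problem. At almost every such rate pair, finite blocklength causes no loss at this order.

Theorem 2 does not cover general coded links or rates on the boundary of $\mathcal R$. Further questions concern feedback encoders that randomize or depend on the query, and the order of the remainder when $\gamma(r)=0$.
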